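# The Energy Cost of Hiding Application Usage in Federated Learning With Co-Execution

Claude

*Autonomous unpublished manuscript*

***Abstract*—A phone can train more cheaply while an application is running, but a protocol that exploits this discount may tell the server when each user is active. We determine, up to logarithmic factors, what can be achieved without this leak. We consider smooth nonconvex learning on $n$ devices in unrestricted dimension, with non-IID data, bounded gradient variance and bounded initial gradients. Gradients are evaluated at models issued by the server, a job takes one slot, and its energy price varies arbitrarily in $[1/\rho,1]$. We first prove that, on suitable instances, the issued models certify which devices worked and when, even under secure aggregation. A protocol that hides who has which usage pattern must therefore pay population-average prices. We then give an online protocol that, on every trace and with the same expected energy and deadline, is within a factor $O(\log^{3/2}n\,\log^{1/2}\rho)$ in gradient norm of every clairvoyant randomized protocol that is anonymous with constant leakage and small failure probability. With secure summation our protocol is perfectly anonymous. It is also differentially private for entire usage histories once $n$ exceeds roughly $\rho\sqrt T$, where $T$ is the deadline. For random application arrivals and exact gradients we obtain an explicit energy-time frontier, including a regime where anonymity forfeits the whole discount up to logarithms.**

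***Index Terms*—Federated learning, energy efficiency, application co-execution, usage privacy, online scheduling, lower bounds.**

## I. Introduction

The energy consumed by machine learning has become a concern in its own right [2]. Federated learning (FL) moves training from data centers to consumer devices [3], and the energy bill moves to their batteries. Wang and Wu [1] showed how to reduce it. Training draws less additional power when it shares the hardware with a foreground application, so a device should often postpone training until its owner opens one. Their online scheduler weighs this discount against gradient staleness.

The discount depends on sensitive information, since application usage can identify a person [4]. For this reason [1] keeps the application status on the device and distributes the scheduling decision. However, the decision is reported to the server, and it can coincide with the status. This leaves a basic question: *how much of the discount can any protocol collect without revealing application usage?*

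Three difficulties arise. 1) Cryptography can hide who sent an update, so a lower bound cannot rely on message timing. 2) The energy needed depends on the learning algorithm, which may use stale gradients, sampling and variance reduction. 3) Usage is not stationary, and its future is unknown to the scheduler.

We answer the question in the model of Section IV: smooth nonconvex objectives of arbitrary dimension, unit-time jobs with prices in $[1/\rho,1]$, and gradients evaluated at models that the server knows. The contributions are as follows.

1) We prove a lower bound for every *anonymous* protocol, meaning one whose issued models barely change in distribution when two users exchange usage histories. The protocol may be randomized, know the future and use a trusted controller. Its energy is bounded below through one statistic of the trace, which we call the *crowd price* (Theorem 1).
2) We design an online protocol that matches this bound on every trace. It loses nothing in expected energy or time, and a polylogarithmic factor in accuracy (Corollary 1). It is perfectly anonymous given secure summation. For large populations it is differentially private, and for still larger ones it needs no cryptography (Theorem 2).
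3) For independent random application arrivals, as simulated in [1], and exact gradients, we compute the frontier up to logarithms over a range of parameters (Theorem 5). When applications are rare and the deadline is short, anonymity multiplies the energy by $\rho$ up to logarithms.

## II. Background

### A. Energy Optimization

Piggybacking background work on foreground activity was studied for sensing [5] and for multicore phones [6] before [1] applied it to FL. Recent work analyzes energy in asynchronous FL through queueing networks [7], and convex finite sums with a query cost for each component [8]. These works address cost without requiring that the costs stay hidden.

### B. Federated Learning

Optimal time complexities are known for heterogeneous workers with arbitrary speeds [9], [10]. SPIDER and PAGE reduce the number of gradient evaluations by sampling gradient differences [11], [12]. Our estimator is a binary-tree version of this idea, as in [13], [14].

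Our hard instance uses the chain method of [15], the random rotations of [16], and noise placed on the last active link as in [17]. The closest construction is that of Peng, Tang and Jia [18]. They combine smooth gates with weakly informative components to show that the $\sqrt n$ factor of PAGE is necessary for individually smooth functions. Their bound counts queries. We need more: an observer must be able to attribute the queries to devices and time windows.

### C. Privacy

Differential privacy [19] and secure aggregation [20] are normally used in FL to protect training data. Random check-ins use hidden participation to amplify that protection [21]. Here the secret is the usage trace itself. Related secrets appear in timing channels of schedulers [22] and in private online allocation [23].

Our devices act on a public aggregate and their own data, as in the billboard model of [24]. Our attribution argument is in the spirit of tracing attacks [25], [26]. We know of no earlier energy lower bound for learning under usage privacy.

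## III. Motivation

*Observation 1 (Decisions Reveal Usage):* The distributed scheduler of [1] can disclose the application status exactly.

*Explanation:* Let $P^a,P^b,P^c,P^d$ be the power for the application alone, training alone, co-execution and idling. Let $Q$ be the backlog and $V$ the control knob of [1]. Suppose the virtual queues are empty and
$$V(P^c-P^a)\le Q<V(P^b-P^d).$$
By [1, Eq. (24)], a waiting device then trains if and only if an application is running, and it reports this decision to the server. The range is nonempty whenever co-execution lowers the marginal power.

*Observation 2 (Models Reveal Work):* Hiding the decisions need not remove the leak.

*Explanation:* Informally, a fresh gradient in high dimension contains a direction that nobody could have guessed. If a later model has a component along this direction, the device must have worked in between. A device that works mostly at discounted times thus leaves a record of those times. Section V shows that on some instances no accurate method can erase the record.

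## IV. System Model

An *instance* is a function $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, for any $d$, together with stochastic gradients. Each $\nabla f_i$ is $L$-Lipschitz, and
$$f(0)-\inf f\le\Delta,\qquad \|\nabla f_i(0)\|^2\le 2L\Delta. \tag{1}$$
The second condition holds, for example, if $f_i(0)-\inf f_i\le\Delta$. Device $i$ has an unbiased stochastic gradient $g_i(\theta;\xi)$ with variance at most $\sigma^2$. No similarity between the $f_i$ is assumed.

Time is slotted, $t=0,1,\ldots$. A *trace* $c$ gives prices $c_i(t)\in[1/\rho,1]$, where $\rho\ge2$. The price is the marginal energy of a job, and row $c_i$ is the usage history of user $i$.

In each slot the server first *posts* at most $M$ points, where $M$ is any constant of the protocol that does not depend on $d$. Each device may then run one *job* at price $c_i(t)$. A job draws a fresh sample $\xi$ and evaluates $g_i(\cdot;\xi)$ at up to two points posted so far. Its result can be used from the next slot. The output must also be posted.

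The time-stamped list of posted points is the *board*. It is part of the server's view, and it does not list who ran jobs. Only job energy is counted.

*Definition 1 (Usage Privacy):* Consider the requirement that, for every instance and every event $Y$,
$$\Pr{}_c[\text{view}\in Y]\le e^\mu\Pr{}_{c'}[\text{view}\in Y]+\delta. \tag{2}$$
A protocol is $(\mu,\delta)$-*private* if (2) holds whenever $c,c'$ differ in one row. It is $(\mu,\delta)$-*anonymous* if (2) holds whenever they differ by exchanging two rows.

A $(\mu,\delta)$-private protocol is $(2\mu,(1+e^\mu)\delta)$-anonymous. Since (2) holds for each fixed instance, secrecy of the training data does not count as protection.

*Definition 2 (Attainment):* A protocol *attains* $(B,T,\eta)$ on a possibly random trace if the following holds for every instance. Its expected energy is at most $B$, and with probability at least $2/3$ it posts by slot $T$ an output with $\|\nabla f\|\le\eta$.

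*Definition 3 (Crowd Price):* For a set $I$ of slots and an integer $y\ge0$, let $C_i(I,y)$ be the sum of the $y$ smallest prices of row $i$ in $I$. Interpolate linearly in $y$, and set $C_i(I,y)=\infty$ for $y>|I|$. The crowd price is
$$\bar C(I,y)=\frac1n\sum_{i=1}^nC_i(I,y).$$

*Property 1:* $\bar C$ is unchanged by relabeling users and is nonincreasing in $I$. It is convex and nondecreasing in $y$. For an integer $m\ge1$ and $y>0$,
$$\bar C(I,y)\ge \frac ym\,\bar C(I,m)\quad\text{if } y\ge m\text{ or }m=1. \tag{3}$$

*Proof:* Sorted prices are positive and nondecreasing, so each $C_i(I,\cdot)$ is convex and increasing. It vanishes at $0$ and is linear on $[0,1]$. Enlarging $I$ only adds choices. □

## V. Offline Scheduling Baseline

An *offline protocol* is run by a trusted randomized controller that knows the entire labeled trace and sees all results. We require only that its board be anonymous.

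Such a protocol is evaluated on an exchangeable trace, for example a uniformly random relabeling of a fixed trace. Relabeling is needed because a schedule hard-coded for one labeled trace is trivially private.

Fix *scales* $\ell_1,\ldots,\ell_k\ge1$ with $\ell_1=1$ and $\ell_{j+1}\le2\ell_j$, and a noise level $s\ge0$. Put
$$Q_j=\frac{\min\{n,\ell_j^2\}+s^2}{32}.$$

*Offline Problem Formulation:*
$$\mathbf{P1}:\quad \mathcal E(c)=\min_{0=t_0<t_1<\cdots<t_k\le T}\ \sum_{j=1}^k n\,\bar C(I_j,Q_j/n), \tag{4}$$
where $I_j=\{t_{j-1},\ldots,t_j-1\}$ and an empty minimum is $\infty$. In P1, window $I_j$ must supply $Q_j$ jobs, spread evenly over all users whatever their prices. We show that anonymous protocols cannot do much better.

### A. Hard Instance

The instance is a chain of $k$ *links*. Let $A=\max\{1,\lceil s^2\rceil\}$ and let $D$ be large. Independently for each link $j$, draw a uniformly random orthonormal family $z_0,z_i,z_{ia}\in\mathbb R^D$, with $i\le n$ and $a\le A$. With $b=\min\{\ell_j,\sqrt n\}$, define
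$$w^j_{ia}=z_0+bz_i+sz_{ia},\qquad w_i^j=\frac1A\sum_aw^j_{ia},\qquad v^j=\frac1n\sum_iw^j_i. \tag{5}$$
We call $w^j_{ia}$ an *atom* of device $i$. The atoms of a link are linearly independent. Moreover, $\|w_i^j\|\le\sqrt3\,\ell_j$ and $1\le\|v^j\|\le\sqrt3$.

Fix a smooth nonincreasing function $\gamma$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Fix a smooth radial cutoff $\chi$ with values in $[0,1]$ and $\|\nabla\chi\|\le2/11$, equal to $1$ for $\|u\|\le11$ and $0$ for $\|u\|\ge22$.

Write $\theta=(\ell_1u_1,\ldots,\ell_ku_k)$ with $u_j\in\mathbb R^D$. Put $\gamma_0=1$ and $\gamma_j=\gamma(\|u_j-v^j\|^2)$, and define
$$F_i(\theta)=\sum_{j=1}^k\ell_j\Big[\tfrac12\|u_j\|^2-\gamma_{j-1}\big(44+\chi(u_j)\langle w_i^j,u_j\rangle\big)\Big]. \tag{6}$$
Let $F=\frac1n\sum_iF_i$. A point *touches gate $j$* if $\|u_j-v^j\|<1/2$, and every point touches gate $0$. At a point that does not touch gate $j$, both $\gamma_j$ and its gradient vanish.

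A sample is a uniform index $a\le A$. At $\theta$, let $j$ be the largest link such that $\theta$ touches gate $j-1$. The stochastic gradient is $\nabla F_i(\theta)$ with $w_i^j$ replaced by $w^j_{ia}$, the gates being unchanged.

*Lemma 1:* There is an absolute constant $C_1\ge1$ such that:

1) $\nabla F_i$ is $C_1$-Lipschitz, $\|\nabla F_i(0)\|\le\sqrt3$, and $F(0)-\inf F\le88\sum_j\ell_j$.
2) The stochastic gradient is unbiased, with variance at most $C_1^2s^2$.
3) A point with $\|\nabla F\|\le1/4$ touches every gate.

*Proof:* 1) The expression $44+\chi\langle w_i^j,u_j\rangle$ and its first two derivatives in $u_j$ are $O(\ell_j)$. The first two derivatives of $\gamma_{j-1}$ in $u_{j-1}$ are $O(1)$. Hence the $j$th term of (6) has Hessian norm $O(\ell_j^2/\min\{\ell_{j-1},\ell_j\}^2)=O(1)$, where $\ell_0=1$. Each block occurs in at most two terms, which proves smoothness.

The origin touches no gate $j\ge1$, so $\nabla F_i(0)$ consists of the single block $-w_i^1$. Finally, $44+\chi\langle v^j,u_j\rangle\in[0,88]$. Thus $F(0)\le0$ and $F\ge-88\sum_j\ell_j$.

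2) With the gates fixed, the gradient is affine in $w_i^j$, and its linear part has norm $O(1+\ell_j/\ell_{j-1})=O(1)$. Also $\mathbb E_a\|w^j_{ia}-w^j_i\|^2\le s^2$.

3) Suppose some $j$ has $\|u_j-v^j\|>1/4$, and take the first. Then $\gamma_{j-1}=1$, and block $j$ of $\nabla F$ equals
$$u_j-\nabla\big(\chi(u_j)\langle v^j,u_j\rangle\big)+\kappa\,(u_j-v^j).$$
The last term comes from link $j+1$, if there is one. Its coefficient satisfies $\kappa\ge0$, because $\gamma'\le0$ and $44+\chi\langle v^{j+1},u_{j+1}\rangle\ge0$.

If $\|u_j\|\le11$, the block is $(1+\kappa)(u_j-v^j)$, which has norm greater than $1/4$. Otherwise $\kappa=0$ and the middle term has norm at most $5\|v^j\|\le10$, so the block has norm at least $1$. □

### B. Evidence of Work

Write the orthogonal projection of $u_j$ onto the span of the atoms of link $j$ as $\sum_{i,a}\beta_{ia}w^j_{ia}$. Call an atom *visible* in $\theta$ if $|\beta_{ia}|>\tau:=1/(8nA)$. Anyone who knows the instance can list the visible atoms of a posted point.

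*Lemma 2:* A point touching gate $j\ge1$ has at least $Q_j$ visible atoms of link $j$.

*Proof:* Let $\beta_i=\sum_a\beta_{ia}$. By (5),
$$\Big(\sum_i\beta_i-1\Big)^2+b^2\sum_i\Big(\beta_i-\frac1n\Big)^2+s^2\sum_{i,a}\Big(\beta_{ia}-\frac1{nA}\Big)^2<\frac14.$$
Hence $\sum_i\beta_i>1/2$. Since $b\le\sqrt n$, the vector $(\beta_i)$ has norm at most $3/(2b)$. If $s>0$, then $A\ge s^2$ shows that $(\beta_{ia})$ has norm at most $3/(2s)$.

The invisible atoms have total absolute weight at most $1/8$. So the sum of $\beta_i$ over devices with a visible atom is at least $3/8$. By Cauchy-Schwarz there are at least $b^2/16$ such devices. The same argument applied to $(\beta_{ia})$ gives at least $s^2/16$ visible atoms. The larger bound is at least $Q_j$. □

Let $t_j$ be the first slot, at most $T$, in which a posted point touches gate $j$. Put $t_0=0$ and define $I_j$ as in (4). Let $N_{ij}$ be the number of atoms of device $i$ and link $j$ that are visible in the first such point.

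*Lemma 3:* The following event $\mathcal G$ has probability tending to $1$ as $D\to\infty$, uniformly over traces and over protocols with a given $M$. Whenever $t_j$ exists, $t_{j-1}$ exists and is smaller, and every device $i$ runs at least $N_{ij}$ jobs in $I_j$.

*Proof:* Fix a link $j$ and a set $\mathcal A$ of its atom indices. Define a fictitious run with the same trace, coins and samples as follows. Set $\gamma_j,\ldots,\gamma_k$ to zero and treat those gates as never touched. In all answers, replace each atom of link $j$ outside $\mathcal A$ by zero.

In this run, link $j$ enters the answers only through sampled atoms. The posted points therefore depend on the families of links $j,\ldots,k$ only through the atoms in $\mathcal A$.

Each coefficient $\beta_{ia}$ is the inner product of $u_j$ with a dual basis vector $w^*_{ia}$, whose length does not depend on $D$. If $(i,a)\notin\mathcal A$, this vector is orthogonal to the atoms in $\mathcal A$. Conditionally on those atoms, rotation invariance makes it uniform on a sphere in their orthogonal complement. For any point posted in the fictitious run, Chebyshev's inequality gives
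$$\Pr\big[\|u_j\|\le3,\ |\beta_{ia}|>\tau\big]\le\frac{9\|w^*_{ia}\|^2}{\tau^2(D-nA)}.$$
The same bound applies to every atom of every later link.

Take a union bound over $j$, $\mathcal A$, the at most $M(T+1)$ posted points and the atoms. The number of events does not depend on $D$. So with probability tending to $1$ none occurs, and we assume this.

We now use induction on the slot $t$ of the real run. Suppose the gates touched before slot $t$ are exactly $1,\ldots,j-1$, with $j\le k$. Let $\mathcal A$ index the atoms of link $j$ used in answers so far. Up to and including the posts of slot $t$, the real run equals the fictitious run for $(j,\mathcal A)$.

A point touching gate $j'$ has $\|u_{j'}\|\le3$ and, by Lemma 2, a visible atom of link $j'$. Hence no gate beyond $j$ is touched in slot $t$. If gate $j$ is touched, all visible atoms of link $j$ in the touching point belong to $\mathcal A$.

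A job uses at most one atom of link $j$, which belongs to its own device. It does so only at a point touching gate $j-1$. All these jobs therefore lie in $I_j$, and there is at least one. □

### C. Lower Bound

*Theorem 1:* Let $\alpha>0$ satisfy $88C_1\alpha^2\sum_j\ell_j\le L\Delta$, and put $s=\sigma/(C_1\alpha)$. Suppose a $(\mu,\delta)$-anonymous offline protocol attains $(B,T,\alpha/4)$ on an exchangeable trace, where $B>0$ and $\delta\le B/(nT)$. Then
$$\Pr[\mathcal E(c)\le6e^\mu B]\ge1/10. \tag{7}$$
In particular, for a random relabeling of a fixed trace, $\mathcal E(c)\le6e^\mu B$.

*Proof:* Take
$$f_i(\theta)=\frac{C_1\alpha^2}{L}F_i\Big(\frac{L\theta}{C_1\alpha}\Big)$$
and scale the stochastic gradients accordingly. By Lemma 1 this is an instance, and an output with $\|\nabla f\|\le\alpha/4$ touches every gate. By exchangeability we may assume that device $i$ receives row $\pi(i)$ of $c$, for an independent uniform permutation $\pi$.

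Call a board *complete* if $0=t_0<\cdots<t_k\le T$ and $N_{ij}\le|I_j|$ for all $i,j$. For a device $i$ and a row $i'$, define
$$\Phi_{i,i'}=\mathbb 1\{\text{complete}\}\sum_jC_{i'}(I_j,N_{ij})\ \in[0,T].$$
This is what the work attributed to device $i$ would cost under history $i'$. Given $c$ and the instance, it is a function of the board. The windows are disjoint, so on $\mathcal G$ device $i$ spends at least $\Phi_{i,\pi(i)}$.

Fix $c$ and the instance. At most one exchange turns $\pi$ into a permutation that sends $i$ to $i'$, and the result is uniform among such permutations. Integrating (2) over the level sets of $\Phi_{i,i'}$ gives
$$\mathbb E\,\Phi_{i,i'}\le e^\mu\,\mathbb E[\Phi_{i,i'}\mid\pi(i)=i']+\delta T.$$
Average over $i'$, sum over $i$, and take expectations over $c$ and the instance. For large $D$,
$$\mathbb E\Big[\mathbb 1\{\text{complete}\}\sum_j\sum_i\bar C(I_j,N_{ij})\Big]\le e^\mu\big(B+nT\Pr[\mathcal G^c]\big)+\delta nT\le3e^\mu B. \tag{8}$$

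Lemma 2 gives $\sum_iN_{ij}\ge Q_j$. By convexity and monotonicity, the double sum in (8) is at least $\mathcal E(c)$.

The board is complete when $\mathcal G$ holds and the protocol succeeds. For large $D$ this has probability at least $3/5$. By (8) and Markov's inequality, the probability of a complete board with $\mathcal E(c)>6e^\mu B$ is at most $1/2$. This proves (7). The last claim follows because $\mathcal E$ is invariant under relabeling. □

## VI. Online Scheduling

Theorem 1 suggests choosing *who* works without looking at the trace, and letting the crowd price decide *how long* to wait. Each selected device then uses its own cheap slots within the window.

The inputs are a budget $B>0$ and a power of two $K\ge2$. Define
$$\varepsilon=\sqrt{L\Delta/K},\qquad \Lambda=1+\lceil\log_2\sqrt n\rceil,\qquad G=1+\lceil\log_2\rho\rceil,$$
$$H=\min\{K,2^{\Lambda-1}\},\qquad V=\frac{B}{2GK\Lambda}.$$
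Step $x\in\{0,\ldots,K-1\}$ has *span* $h(x)$, the largest power of two that divides $x$ and is at most $H$. Thus $h(0)=H$, and counting steps by span gives
$$\sum_xh(x)\le K\Lambda. \tag{9}$$

For span $h$, put $q_h=\min\{n,h^2\}+\sigma^2/\varepsilon^2$. The sample size, repetition count and base price cap are
$$r_h=\min\{n,\lceil\Lambda q_h\rceil\},\qquad m=\max\Big\{1,\Big\lceil\frac{\Lambda\sigma^2}{n\varepsilon^2}\Big\rceil\Big\},\qquad p_h=\frac{Vh}{r_hm}.$$
Considering $m=1$ and $m>1$ separately shows that
$$\Lambda\sigma^2/\varepsilon^2\le r_hm\le2\Lambda q_h. \tag{10}$$
If $m>1$, then $r_h=n$ and $nm\le2\Lambda\sigma^2/\varepsilon^2$. If $r_h<n$, then $r_h\ge\Lambda h^2$.

### A. Distributed Implementation

A job in step $x$, of span $h$, computes $g_i(\theta_x;\xi)-g_i(\theta_{x-h};\xi)$ if $h<H$, and $g_i(\theta_x;\xi)$ if $h=H$. Every device keeps a counter $o_i$ of outstanding jobs, whether or not it is selected. A *meter* reports an estimate of $\varphi=\frac1n\sum_io_i/m$ at the end of each slot.

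**Algorithm 1: Parameter Server.** Set $\theta_0=0$. For $x=0,\ldots,K-1$, with $h=h(x)$:

1. If $p_h<1/\rho$, wait forever. Otherwise post $\theta_x$ and announce a uniformly random set $R$ of $r_h$ devices.
2. For $\nu=0,\ldots,G-2$, run *phase* $\nu$ with cap $2^\nu p_h$. End it after the first slot of the phase whose reading is at most $2^{-\nu-1}$.
3. Run phase $G-1$, with cap $2^{G-1}p_h\ge1$, for exactly $m$ slots.
4. Let $\hat d_x$ be the average of the uploads. Set $\hat g_x=\hat d_x+\hat g_{x-h}$ if $h<H$, and $\hat g_x=\hat d_x$ otherwise.
5. Set $\theta_{x+1}=\theta_x-(\varepsilon/L)\,\hat g_x/\|\hat g_x\|$, using any unit vector if $\hat g_x=0$.

Finally, post a uniformly random one of $\theta_0,\ldots,\theta_{K-1}$ as the output.

**Algorithm 2: User $i$.** In each step:

1. Set $o_i=m$.
2. In each slot, if $o_i>0$ and $c_i(t)$ is at most the current cap, decrease $o_i$ by one and, if $i\in R$, run a job.
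3. At the end of each slot, supply $o_i/m$ to the meter.
4. At the end of the step, if $i\in R$, upload the average of the $m$ results.

The last phase ensures that every selected device finishes. We treat secure summation as an ideal primitive that reveals only a sum, and consider three meters. For $0<\mu_0\le1$ and $0<\delta_0\le1/e$, put
$$\varsigma^2=\frac{5T\ln(1/\delta_0)}{\mu_0^2},\qquad n_0=\frac{13\rho}{\mu_0}\sqrt{T\ln(1/\delta_0)\ln(24\rho T)}.$$

| Meter | Operation | Population required |
|---|---|---|
| Exact | Secure sum of the $o_i/m$ | Any $n$ |
| Noisy | Secure sum after each device adds $\mathcal N(0,\varsigma^2/n)$ | $n\ge n_0$ |
| Local | Each device adds $\mathcal N(0,\varsigma^2)$ and reports openly | $n\ge n_0^2$ |

The reading is the sum divided by $n$. With the last two meters, no phase continues past slot $T-1$: an unfinished run halts there. All results below assume the population requirement of the meter in use.

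Call a run *accurate* if every reading is within $1/(4\rho)$ of $\varphi$. A Gaussian tail bound and a union bound over $T$ slots show that a run is accurate with probability at least $1-1/(12\rho)$. Note that $1/(4\rho)\le2^{-\nu-2}$ for $\nu\le G-2$.

### B. Privacy and Energy of Control Decisions

*Theorem 2:* With the exact meter, the server's entire view is $(0,0)$-anonymous. With the noisy or local meter it is $(\mu_0,\delta_0)$-private. On every trace the expected energy is at most $B$.

*Proof:* Draw in advance all sets $R$, all samples $\xi$ (indexed by step, device and repetition), and the output index. The values of all uploads and iterates are then independent of the trace. Their timing is determined by the readings. So the view is obtained from the meter transcript by a randomized map that does not involve the trace.

Given the earlier transcript, $o_i/m\in[0,1]$ depends only on row $c_i$, through the same function for every device. Exact sums are therefore unchanged by relabeling.

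For the other meters we use three facts from [27]:

- Gaussian noise of variance $\varsigma^2$ on a query of Euclidean sensitivity one gives $1/(2\varsigma^2)$-zero-concentrated privacy.
- These parameters add under adaptive composition.
- Parameter $\zeta$ implies $(\zeta+2\sqrt{\zeta\ln(1/\delta_0)},\delta_0)$-privacy.

Here $\zeta=T/(2\varsigma^2)=\mu_0^2/(10\ln(1/\delta_0))$, which gives the claim.

In an accurate run, phase $\nu$ starts with $\varphi\le\frac32\,2^{-\nu}$. Each decrement in that phase has price at most $2^\nu p_h$. The set $R$ is independent of the counters and readings, and contains each device with probability $r_h/n$. Conditionally on an accurate run, a step therefore costs at most $\frac32G\,r_hm\,p_h=\frac32GVh$ in expectation.

In any run, a step that starts jobs has $p_h\ge1/\rho$ and costs at most $r_hm\le\rho Vh$. Inaccurate runs thus add at most $Vh/12$. By (9), the total is at most $2GVK\Lambda=B$. □

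### C. Optimality of Control Decisions

We regard waiting forever in line 1 as one phase. A phase still running after slot $T-1$ is cut off there.

*Lemma 4:* In an accurate run, let $I$ consist of all but the last slot of a phase of span $h$. Then $\bar C(I,m)\ge mp_h/4$.

*Proof:* If $|I|<m$, the left side is infinite. This covers phase $G-1$. If the server waits forever, every price exceeds $p_h$.

Otherwise the phase has index $\nu\le G-2$ and did not end after the last slot of $I$. At that moment $\varphi>2^{-\nu-2}$. A device whose counter is then $o_i>0$ decreased it in every slot of $I$ with price at most $2^\nu p_h$. It therefore had at most $m-o_i$ such slots, and $C_i(I,m)\ge o_i2^\nu p_h$. Averaging gives $\bar C(I,m)\ge m\varphi2^\nu p_h\ge mp_h/4$. □

*Theorem 3:* There is an absolute constant $c_0>0$ with the following property. Let $\mu\ge0$ and $\delta\le B/(nT)$. Suppose some $(\mu,\delta)$-anonymous offline protocol attains
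$$\Big(B,\ T,\ \frac{c_0\,\varepsilon}{\sqrt{e^\mu\Lambda^3G}}\Big) \tag{11}$$
on a random relabeling of a trace $c$. Then every accurate run of Algorithms 1 and 2 posts its output by slot $T$. This holds on $c$, and on every trace whose crowd prices are at most those of $c$.

*Proof:* Put $X=\lceil3100\,e^\mu GK\Lambda^2\rceil$. At each *position* $1,\ldots,X$, place one link of scale $h$ for every power of two $h\le H$ that divides the position. Order links by position and then by increasing scale. This sequence starts at $1$, grows by at most a factor of two, and has sum at most $\Lambda X$.

Let $\alpha$ be four times the accuracy in (11). For small enough $c_0$,
$$88C_1\alpha^2\Lambda X\le L\Delta,\qquad 64\Lambda C_1^2\alpha^2\le\varepsilon^2. \tag{12}$$
By Theorem 1 there are times $0=t_0<\cdots<t_k\le T$ whose total cost in (4) is at most
$$6e^\mu B=12e^\mu GK\Lambda V. \tag{13}$$

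Suppose an accurate online run has not finished by slot $T$. Its phases then partition $\{0,\ldots,T-1\}$. The bound of Lemma 4 holds for the crowd prices of $c$, since these are at least those of the trace being run.

Consider a link $j$ of scale $h$ whose window lies in a phase of span $h$ and avoids the last slot of that phase. By (12), $Q_j\ge q_h/32$. If $m>1$, (12) also gives $Q_j\ge2\Lambda\sigma^2/\varepsilon^2\ge nm$. Property 1, Lemma 4 and (10) now yield
$$n\bar C(I_j,Q_j/n)\ge\frac{Q_jp_h}4\ge\frac{Vh}{256\Lambda}. \tag{14}$$

It remains to count these links. Let $P(t)$ be the position of the last link with $t_j\le t$, or $0$ if there is none. Then $P(0)=0$ and $P(T)=X$. For a phase of span $h$ occupying slots $t',\ldots,t''$, put $Z=P(t''+1)-P(t')$.

At least $Z/h-1$ links of scale $h$ have positions strictly between $P(t')$ and $P(t''+1)$. Each has $t_j>t'$. Each also has $t_j\le t''$, because a later link has its time at most $t''+1$ and the times strictly increase. All but the first of them have $t_{j-1}\ge t'$. So at least $Z/h-2$ links satisfy (14) in this phase.

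The values $Z$ sum to $X$. By (9), the spans of all phases sum to at most $GK\Lambda$. The total cost in (4) is therefore at least
$$\frac V{256\Lambda}\,(X-2GK\Lambda)>12e^\mu GK\Lambda V,$$
which contradicts (13). □

### D. Convergence Analysis

As in Theorem 2, the iterates and the output $\hat\theta$ are defined by randomness drawn in advance, whatever the timing.

*Theorem 4:* For every instance, $\mathbb E\|\nabla f(\hat\theta)\|\le6\varepsilon$.

*Proof:* Consider step $x$ of span $h$, conditionally on the earlier steps. Let $d_i$ be the expected result of a job of device $i$. Then $\hat d_x$ is unbiased for $\frac1n\sum_id_i$. By (10), gradient noise contributes at most $4\sigma^2/(r_hm)\le4\varepsilon^2/\Lambda$ to its variance.

If $r_h=n$, there is no sampling variance. If $r_h<n$, we claim that $\|d_i\|\le h\varepsilon$. For $h<H$ this follows from $\|\theta_x-\theta_{x-h}\|\le h\varepsilon/L$. For $h=H$, the inequality $r_h<n$ forces $H=K$ and $x=0$, and then (1) gives $\|d_i\|\le\sqrt{2K}\,\varepsilon\le K\varepsilon$. Sampling without replacement therefore contributes at most $h^2\varepsilon^2/r_h\le\varepsilon^2/\Lambda$.

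Unrolling line 4 writes $\hat g_x-\nabla f(\theta_x)$ as a sum of errors from steps with distinct spans. There are at most $\Lambda$ of them. They are martingale differences, so
$$\mathbb E\|\hat g_x-\nabla f(\theta_x)\|^2\le5\varepsilon^2.$$
By smoothness,
$$f(\theta_{x+1})\le f(\theta_x)-\frac\varepsilon L\Big(\|\nabla f(\theta_x)\|-2\|\hat g_x-\nabla f(\theta_x)\|\Big)+\frac{\varepsilon^2}{2L}.$$
Summing over $x$ gives
$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{L\Delta}{K\varepsilon}+2\sqrt5\,\varepsilon+\frac\varepsilon2\le6\varepsilon.\qquad\square$$

*Corollary 1:* Let $\delta\le B/(nT)$. If any $(\mu,\delta)$-anonymous offline protocol attains (11) on a random relabeling of $c$, then the online protocol attains $(B,T,24\varepsilon)$ on $c$, with the privacy stated in Theorem 2. The same holds on every trace with no larger crowd prices.

*Proof:* Theorem 2 bounds the energy. By Theorem 3, the deadline is missed with probability at most $1/(12\rho)\le1/24$. By Theorem 4 and Markov's inequality, $\|\nabla f(\hat\theta)\|>24\varepsilon$ has probability at most $1/4$. □

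For constant $\mu$, the crowd price thus determines the anonymous frontier up to a factor $O(\Lambda^{3/2}G^{1/2})$ in accuracy. Knowledge of the future, a trusted controller and any other feature of the trace are worth at most this factor. With the exact meter, the online protocol does not even need to know $T$.

## VII. Evaluation Under Random Application Arrivals

We evaluate the frontier analytically. Suppose each $c_i(t)$ independently equals $1/\rho$ with probability $\lambda\in(0,1]$, and equals $1$ otherwise. This is a two-price version of the arrival model simulated in [1].

*Theorem 5:* There is an absolute constant $C$ such that the following holds. Suppose $\sigma=0$, $\rho\le\sqrt n$, $K\ge C\sqrt n$, $T\ge2GK$ and $\sqrt n\ge24\ln(24T)$. Put
$$E_0=K\Big(\frac{\sqrt n}\rho+\min\Big\{\sqrt n,\frac K{\lambda T}\Big\}\Big).$$

1) If a $(\mu,\delta)$-anonymous offline protocol attains $(B,T,24\varepsilon)$, with $B>0$ and $\delta\le B/(nT)$, then $B=\Omega(e^{-\mu}E_0)$.
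2) The online protocol attains $(B,T,24\varepsilon)$ with $B=O(\Lambda^2G^2E_0)$.
3) If also $T\ge CK\big(1+\Lambda G/(\lambda\sqrt n)\big)$, a non-private online protocol attains $(B,T,24\varepsilon)$ with $B=O(\Lambda K\sqrt n/\rho)$.

*Proof:* 1) Take $\alpha=96\varepsilon$. Theorem 1 allows total scale $K'=K/(88\cdot96^2C_1)$, which is at least $4\sqrt n$ for large $C$. For a power of two $h\le\sqrt n$, use the scales $1,2,\ldots,h/2$, followed by $k'=\lfloor K'/h\rfloor-1\ge K'/(2h)$ links of scale $h$. Each of these last links has $Q_j=h^2/32$.

Every price is at least $1/\rho$, so $\mathcal E\ge K'h/(64\rho)$. Taking $h>\sqrt n/2$ gives the first term of $E_0$.

For the second term, consider an interval of at most $1/(4\lambda)$ slots. A device has no discount in it with probability at least $3/4$. By Hoeffding's inequality, except with probability $Te^{-n/8}\le1/24$, every such interval before slot $T$ has $\bar C(I,1)\ge1/2$. This event intersects the event in (7).

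If $h\le K'/(16\lambda T)$, then $k'\ge8\lambda T$. At least half of the $k'$ windows then have length at most $2T/k'\le1/(4\lambda)$. By (3), $\mathcal E\ge K'h/256$. Choose the largest power of two $h\le\min\{\sqrt n,K'/(16\lambda T)\}$. If there is none, the second term of $E_0$ is $O(K)$ and is absorbed by the first, since $\rho\le\sqrt n$.

2) Let $\omega=\lceil\ln(8\rho)/\lambda\rceil$ and $h_0=\min\{\sqrt n,2\omega K/T\}$. Choose $B$ so that $V=2\Lambda(\sqrt n/\rho+h_0)$. This $B$ has the stated order. By (10),
$$p_h\ge\frac{V}{2\Lambda\min\{h,\sqrt n\}}.$$
So $p_h\ge1/\rho$ always, and $p_h\ge1$ when $\min\{h,\sqrt n\}\le h_0$. In an accurate run, steps of the latter kind take $G$ slots.

Other steps exist only if $h_0=2\omega K/T$, and there are at most $K/h_0$ of them. After $\omega$ slots of such a step, Chernoff's bound gives $\varphi\le1/(4\rho)$, except with probability $e^{-n/(24\rho)}$. Each remaining phase then takes one slot.

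The total time is at most $GK+\omega K/h_0\le T$ when such steps exist, and $GK$ otherwise. The added failure probability is at most $Ke^{-n/(24\rho)}\le1/24$. Together with the two failure events in Corollary 1, this totals at most $1/3$.

3) Keep the updates of Algorithm 1, but let users with a discount volunteer. If $r_h\le n/2$, open a window of $\lceil2r_h/(n\lambda)\rceil$ slots. A device has a discount in it with some known probability $\psi\ge1-e^{-2r_h/n}\ge r_h/n$. With probability $r_h/(n\psi)$, it runs one job at its first discount, if there is one.

Devices then participate independently with probability $r_h/n$, independently of the past. The sum of their results divided by $r_h$ is unbiased and has variance at most $\varepsilon^2/\Lambda$.

If $r_h>n/2$, use all devices. Each waits at most $\lceil\ln\rho/\lambda\rceil$ slots for a discount and otherwise pays full price.

The proof of Theorem 4 applies in both cases. A step has expected cost $O(r_h/\rho)$ and takes $O(1+Gr_h/(n\lambda))$ slots. Finally, (10) gives $\sum_xr_{h(x)}=O(\Lambda K\sqrt n)$. □

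In the range where $K/(\lambda T)$ lies between $\sqrt n/\rho$ and $\sqrt n$, the optimal anonymous protocol satisfies
$$\text{energy}\times\text{time}\approx K^2/\lambda$$
up to logarithms, for constant $\mu$. This resembles the inverse trade-off that the Lyapunov analysis of [1] gives for one scheduler. Here it binds every anonymous protocol in the model.

Non-private protocols escape this law. Take $\lambda=n^{-1/2}$ and $T=\Theta(K\Lambda G)$, large enough for part 3). A non-private protocol uses $O(\Lambda K\sqrt n/\rho)$ energy. An anonymous one with constant $\mu$ and $\delta\le B/(nT)$ needs $\Omega(K\sqrt n/(\Lambda G))$. Up to logarithms, this is what PAGE [12] spends with no discount at all.

## VIII. Discussion

*Scope of the lower bound:* It covers protocols whose evaluation points are known to the server. These include asynchronous SGD as analyzed in [1], minibatch methods and variance-reduced methods, with any secure aggregation of the results. It does not cover private local iterates as in FedAvg, training on encrypted models, or privacy of the final model alone. It uses high dimension and an observer who may know the instance. In low dimension, added noise might conceal work more cheaply.

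*Scope of the upper bound:* The budget is in expectation and is shared by all devices. Each device must be able to train at full price in any slot. Privacy is against the server, and the energy of the meter is not counted. We do not show that the logarithmic factors, the population requirements or the dependence on large $\mu$ are optimal. The results concern scaling, and we report no device measurements.

## IX. Conclusion

When the server knows the models being evaluated, those models can serve as evidence of who worked and when. Hiding application usage then forces a protocol to pay crowd prices. An online protocol that selects devices independently of their usage, and waits according to one aggregate reading per slot, achieves the resulting frontier on every trace up to a polylogarithmic factor in accuracy. Under random arrivals, this frontier can lie a factor of nearly $\rho$ in energy above the non-private one.
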